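# Principal variances of covariance fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what the eigenvalues of the covariance field of the uniform distribution measure on a closed Riemannian $n$-manifold of diameter one. If the sectional curvature is bounded below, they have the same orders of magnitude $a_1^2,\dots,a_n^2$ at most points. At these points a ball of any radius $r$ has volume comparable to $\prod_i\min(r,a_i)$, and the determinant of the covariance operator is comparable to the squared volume of the manifold. In nonnegative sectional curvature the $a_i$ are comparable to the Urysohn widths. Under a lower Ricci bound alone, the statements about eigenvalues and volumes hold once a small fraction of the mass, depending on the base point, is left out of the covariance. The constants depend only on the dimension, the curvature bound and the excluded fractions, so the manifold may be arbitrarily collapsed.

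## 1 Preliminaries

Balov [1] attaches to a distribution on a Riemannian manifold a field of covariance operators, and studies how far this field determines the distribution. We consider a different question. If the distribution is uniform, the field depends on the manifold alone. What do its eigenvalues measure?

On a rectangular flat torus with sides $\ell_i$ they are $\ell_i^2/12$. They therefore record every scale of the torus, however small. We show that, up to constants and at most points, this picture persists under a lower curvature bound. Theorem 1 treats a lower Ricci bound and a trimmed covariance. Theorem 2 treats a lower sectional bound and the covariance field itself. We first fix the notation and recall the tools we need.

### 1.1 Covariance operators

Throughout, $M$ is a closed connected Riemannian manifold of dimension $n\ge2$ with
$$\operatorname{diam}M=1,\qquad \operatorname{Ric}\ge-\kappa,\qquad \kappa\ge 0 .$$
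The symbol $C_0$ denotes positive constants that depend only on $n$ and $\kappa$ and may change from line to line. We write $\mathcal V$ for the volume measure, $V=\mathcal V(M)$, and $\mu=\mathcal V/V$ for the uniform distribution.

A vector $v$ in the tangent space $M_q$ is *minimizing* if $d(q,\exp_qv)=|v|$. Let $U(q)$ be the complement of the cut locus of $q$. For $p\in U(q)$, let $\overrightarrow{qp}$ be the minimizing vector that points to $p$.

**Definition 1.** The covariance operator $G\Sigma_F(q)$ of a finite measure $F$ is the self-adjoint operator on $M_q$ with
$$\langle w,G\Sigma_F(q)w\rangle=\int_{U(q)}\langle\overrightarrow{qp},w\rangle^2\,dF(p).$$
Its eigenvalues $\lambda_1\ge\dots\ge\lambda_n$ are the *principal variances* at $q$. We write $\Sigma$ for $\Sigma_\mu$, and $\Sigma_S$ when $F$ is the restriction of $\mu$ to a set $S$.

As in [1], $G$ stands for the metric tensor. Inequalities between operators are inequalities of quadratic forms.

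### 1.2 Distance functions

Put $\rho_p=\frac12d(p,\cdot)^2$, so that $\nabla\rho_p(q)=-\overrightarrow{qp}$. For a finite set $\Pi$ put $\rho_\Pi=\min_{p\in\Pi}\rho_p$, with $\rho_\emptyset=0$. These functions are semiconcave, and smooth on an open set of full measure.

Let $J_q(v)$ be the Jacobian of $\exp_q$ at $v$ if $v=\overrightarrow{qp}$ for some $p\in U(q)$, and zero otherwise. The comparison theorems say that $\mathcal V$ is doubling, with constant $C_0$, and that
$$J_q(v)\le e^{\kappa|v|^2},\qquad \Delta\rho_p\le n+\kappa\, d(p,\cdot)^2. \tag{1}$$
The second inequality holds on $U(p)$, and weakly on $M$.

For a Borel set $B$ let $J^B_q(v)=J_q(v)1_B(\exp_qv)$. Then
$$\int_{M_q}J_q^B(v)\,dv=\mathcal V(B). \tag{2}$$
In particular, if $p$ is uniformly distributed, then $\overrightarrow{qp}$ has density at most $e^\kappa/V$.

### 1.3 Averages over balls

Let $f_B$ be the average of $f$ over $B$, and let $\mathcal Mf(x)=\sup_{r>0}|f|_{B(x,r)}$. Doubling gives
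$$\mu\{\mathcal Mf>t\}\le C_0t^{-1}\int|f|\,d\mu. \tag{3}$$
Buser's Poincaré inequality [4] states that on a ball $B$ of radius $r$
$$|f-f_B|_B\le C_0\,r\,|\nabla f|_B. \tag{4}$$
Summing it over dyadic balls (see [10]) gives, for continuous $f\in W^{1,2}$,
$$\begin{aligned}|f(x)-f_{B(x,r)}|&\le C_0\,r\,\mathcal M|\nabla f|(x),\\ |f(x)-f(y)|&\le C_0\,d(x,y)\big(\mathcal M|\nabla f|(x)+\mathcal M|\nabla f|(y)\big).\end{aligned} \tag{5}$$
For smooth $f$ and $r\le1$ we have
$$\sup_{B(x,r)}|f|\le C_0\big(|f|_{B(x,2r)}+r^2\sup|\Delta f|\big). \tag{6}$$
This is the mean value inequality of Li and Schoen [12], applied to the subharmonic function $|f(x)|+\frac12t^2\sup|\Delta f|$ on $M\times\mathbb R$.

Bochner's formula and the spectral gap estimate [13] give, for $f\in W^{2,2}$,
$$\int|\nabla^2f|^2d\mu\le C_0\int(\Delta f)^2d\mu. \tag{7}$$
The same inequality holds on $M\times M$.

### 1.4 Contact points and obstacles

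The next two lemmas are versions of known results. We include their proofs because the precise forms matter. The first is the Alexandrov–Bakelman–Pucci method, carried over to manifolds by Cabré [5] and by Wang and Zhang [18].

**Lemma 1.** *Let $\phi=f+\sum_js_j\rho_{\Pi_j}$ be a finite sum with $f$ smooth and $s_j\ge0$. Let $B,B'$ be Borel sets such that, for every $y\in B$, the minimum of $\phi+\rho_y$ over $M$ is attained in $B'$. Then*
$$\mathcal V(B)\le\int_{B'}J_x^B(\nabla\phi(x))\,e^{\Delta\phi(x)+\kappa|\nabla\phi(x)|^2}\,d\mathcal V(x).$$

*Proof.* Let $x$ minimize $\phi+\rho_y$. Consider the second differences
$$\big(h(\exp_xw)+h(\exp_x(-w))-2h(x)\big)/|w|^2$$
of the summands $h$. They are bounded above and their sum is nonnegative, so each is also bounded below.

The second differences of $\rho_p$ are unbounded below at every cut point of $p$ [8, Proposition 2.5]. Hence $x\in U(y)$. Likewise $x\in U(p)$ whenever $s_j>0$ and $p$ is a point of $\Pi_j$ nearest to $x$. Two nearest points would produce a concave corner, which is excluded for the same reason. Thus $\phi$ and $\rho_y$ are smooth near $x$.

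It follows that $\nabla\phi(x)=\overrightarrow{xy}$, so $y=T(x)$ for the map $T(z)=\exp_z\nabla\phi(z)$. Since $\exp_z(-\nabla\rho_y(z))=y$ for $z$ near $x$,
$$dT_x=(d\exp_x)_{\nabla\phi(x)}\circ\nabla^2(\phi+\rho_y)(x).$$
The last factor is nonnegative. By (1) its trace is at most $n+\Delta\phi+\kappa|\nabla\phi|^2$, so its determinant is at most $e^{\Delta\phi+\kappa|\nabla\phi|^2}$. Now apply the area formula to $T$ on the set of these minimum points in $B'$. □

The second is a form of the Lewy–Stampacchia inequality. Gigli and Mosconi [9] use that inequality in a similar way to regularize distance functions.

**Lemma 2.** *Let $\rho$ be a Lipschitz function on a closed connected manifold with $\Delta\rho\le b$ weakly, where $b>0$, and let $0<\eta<1$. There is $u\in C^1\cap W^{2,2}$ such that $|\Delta u|\le b/\eta$ and $\nabla u=\nabla\rho$ outside a set of normalized volume at most $\eta$. Moreover, $u$ is a $C^1$ limit of smooth functions with the same bound on the Laplacian.*

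*Proof.* Let $\chi_\varepsilon$ be continuous and nondecreasing, equal to $-b/\eta$ on $(-\infty,-\varepsilon]$ and to $b$ on $[0,\infty)$. Let $X_\varepsilon$ be a primitive of $\chi_\varepsilon$. The convex coercive functional $\int\big(\frac12|\nabla u|^2+X_\varepsilon(u-\rho)\big)$ has a minimizer $u_\varepsilon$, and
$$\Delta u_\varepsilon=\chi_\varepsilon(u_\varepsilon-\rho).$$

Testing $\Delta(u_\varepsilon-\rho)\ge\chi_\varepsilon(u_\varepsilon-\rho)-b$ against $(u_\varepsilon-\rho)_+$ shows that this positive part is constant. The constant is zero because $\int\Delta u_\varepsilon=0$. The same identity shows that $\{u_\varepsilon\le\rho-\varepsilon\}$ has normalized volume at most $\eta$.

The $u_\varepsilon$ are therefore bounded in $W^{2,s}$ for all $s<\infty$, and a subsequence converges in $C^1$ to some $u\le\rho$ with $|\Delta u|\le b/\eta$. By Fatou's lemma, $\{u<\rho\}$ has normalized volume at most $\eta$. The gradients agree almost everywhere on its complement. The heat flow of $u$ provides the smooth approximations. □

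## 2 Covariance ellipsoids

### 2.1 Determinants of gradients

The image of $U(q)$ in $M_q$ is star-shaped, but it need not be convex. A priori it could span parallelotopes of volume much larger than $V$. The following estimate limits this.

**Lemma 3.** *For all finite sets $\Pi_1,\dots,\Pi_n$ and all $t>0$,*
$$\mu\big\{|\det(\nabla\rho_{\Pi_1},\dots,\nabla\rho_{\Pi_n})|>tV\big\}\le C_0t^{-1/n}.$$

*Proof.* Call this set $Y$. We may assume $t\ge2$, and we put $\tau=(2/t)^{1/n}$. For $s\in[0,\tau]^n$ apply Lemma 1 to $\phi_s=\sum_js_j\rho_{\Pi_j}$ with $B=B'=M$.

We have $|\nabla\phi_s|\le n\tau$ and $\Delta\phi_s\le n(n+\kappa)\tau$. So both factors in the integrand are at most $e^{b\tau}$, with $b=b(n,\kappa)$. For $x\in Y$, the change of variables $s\mapsto\nabla\phi_s(x)$ and (2) show that the average of $J_x(\nabla\phi_s(x))$ over $s$ is at most $V/(\tau^ntV)=\frac12$.

Averaging the inequality of Lemma 1 over $s$ gives
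$$e^{-b\tau}\le e^{b\tau}(1-\mu(Y))+\tfrac12\mu(Y)\le e^{b\tau}-\tfrac12\mu(Y).$$
Hence $\mu(Y)\le4\sinh(b\tau)\le C_0\tau$. □

### 2.2 Definition

From now on we fix a small $\eta>0$. The symbols $C,c$ denote positive constants that depend only on $n,\kappa,\eta$. We write $X\asymp Y$ for $cY\le X\le CY$. A statement holds for *most* points, or *most* pairs, if it fails on a set of measure at most $C_0\eta$ for $\mu$, or for $\mu\times\mu$.

**Definition 2.** Given $p_1,\dots,p_n\in M$, define $A_q:M_q\to\mathbb R^n$ for almost every $q$ by
$$A_qw=\big(\langle\nabla\rho_{p_i}(q),w\rangle\big)_{i=1}^n.$$
The *covariance ellipsoid* is $E_q=\{A_q^*s:|s|\le1\}$. We denote its semi-axes by $\sigma_1(q)\ge\dots\ge\sigma_n(q)$ and put
$$\beta_q(r)=\prod_{i=1}^n\min(r,\sigma_i(q)).$$

Note that $A_q^*A_q$ is the covariance operator of unit masses at the $p_i$, and that $\sigma_1\le\sqrt n$.

**Proposition 1.** *The points $p_i$ can be chosen so that, on a set $Q_0$ containing most points,*
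$$|\det A_q|=\sigma_1(q)\cdots\sigma_n(q)\asymp V. \tag{8}$$
*Moreover, for every finite set $\Pi$ and every $t>0$,*
$$\mu\{q\in Q_0:\nabla\rho_\Pi(q)\notin tE_q\}\le Ct^{-1/n}. \tag{9}$$

*Proof.* We use a consequence of the rearrangement inequalities, for which see Paouris and Pivovarov [15, §3]. Let $X_1,\dots,X_n$ be independent vectors in $\mathbb R^n$ with densities at most $1$. Then $P(|\det(X_1,\dots,X_n)|\le t)$ is largest when they are uniform in the centred ball of volume one. In particular, this probability tends to zero with $t$, uniformly in the densities.

Draw the $p_i$ independently from $\mu$. For every $q$, the density bound after (2) gives $P(|\det A_q|<cV)\le\eta$ for a suitable $c$. By Fubini's theorem, some choice of the $p_i$ satisfies the lower bound in (8) at most points. The upper bound holds at most points by Lemma 3.

Now let $q\in Q_0$ and $\nabla\rho_\Pi(q)=A_q^*s$ with $|s|>t$. By Cramer's rule, replacing one of the vectors $\nabla\rho_{p_i}(q)$ by $\nabla\rho_\Pi(q)$ gives a determinant of absolute value greater than $ctV$. So (9) follows from Lemma 3. □

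We keep these points $p_i$ fixed.

### 2.3 A lower bound for balls

**Proposition 2.** *For most $q$, we have $\mathcal V(B(q,r))\ge c\,\beta_q(r)$ for all $r>0$.*

*Proof.* On $Q_0$ we have $\sigma_n\ge cV$. Apply Lemma 2 to each $\rho_{p_i}$. This gives a smooth map $f:M\to\mathbb R^n$ with $|\Delta f|\le C$, and a set $Q_1\subset Q_0$ containing most points, on which
$$\|df_x-A_x\|\le\sigma_n(x)/2.$$
In particular, $|\det df_x|\ge cV$ on $Q_1$. By (3) and (7), most points $q$ belong to $Q_1$ and satisfy
$$\mathcal M|\nabla^2f|(q)\le C,\qquad \mathcal M1_{M\setminus Q_1}(q)\le\gamma. \tag{10}$$
Here $\gamma>0$ depends only on $n,\kappa$ and is chosen below. Fix such a point $q$.

Let $g=s\cdot f$ with $|s|\le1$, let $x\in M$, and put $\ell=d(q,x)$. Applying (5) to $|\nabla g|$ shows that the average of $|\nabla g|$ over $B(q,2\ell)$ is at most $|\nabla g(q)|+C\ell$. Then (4), and (6) applied to $g-g_{B(q,2\ell)}$, give
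$$|g(x)-g(q)|\le C\ell\,(|\nabla g(q)|+\ell). \tag{11}$$

For $r>1$ the proposition follows from (8), so let $r\le1$. The set $K=\{s:|s|\le1,\ |A_q^*s|\le r\}$ has Lebesgue measure
$$|K|\ge c\prod_i\min(1,r/\sigma_i(q))\ge c\,\beta_q(r)/V. \tag{12}$$
By (11) there is $\tau=\tau(n,\kappa,\eta)>0$ such that, for all $s\in K$, the function $\phi_s=\tau s\cdot f$ satisfies
$$|\Delta\phi_s|\le1,\qquad|\phi_s(x)-\phi_s(q)|\le(r^2+\ell^2)/10.$$

Put $B=B(q,r)$ and $B'=B(q,3r)$. If $y\in B$ and $\ell\ge3r$, then
$$\phi_s(x)-\phi_s(q)+\rho_y(x)\ge-\tfrac19\ell^2+\tfrac29\ell^2\ge r^2>\rho_y(q).$$
So the minimum of $\phi_s+\rho_y$ lies in $B'$. Since $J_x(v)=0$ for $|v|>1$, Lemma 1 gives
$$\mathcal V(B)\le e^{1+\kappa}\int_{B'}J_x^B(\tau\,df_x^*s)\,d\mathcal V(x).$$

Average over $s\in K$. On $Q_1$ use (2) and $|\det df_x|\ge cV$. Off $Q_1$ use $J_x\le e^\kappa$ and (10). The result is
$$\mathcal V(B)\le e^{1+\kappa}\,\mathcal V(B')\Big(e^\kappa\gamma+\frac{C\,\mathcal V(B)}{V|K|}\Big).$$
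As $\mathcal V(B')\le C_0\mathcal V(B)$, we can choose $\gamma$ so that the first term contributes at most $\frac12\mathcal V(B)$. Then $\mathcal V(B)\ge cV|K|$, and (12) completes the proof. □

### 2.4 Lipschitz continuity of the inverse exponential map

The matching upper bound will compare the ellipsoid at one point with the balls around another. To obtain it, we regularize the squared distance in both variables at once.

**Proposition 3.** *There are sets $S_q\subset U(q)$, with $p\in S_q$ for most pairs $(q,p)$, such that $p\mapsto\overrightarrow{qp}$ is $C$-Lipschitz on $S_q$ and maps $S_q$ into $CE_q$. Moreover, for most pairs $(q,x)$,*
$$\mathcal V(B(x,r))\le C\beta_q(r)\quad\text{for all }r>0. \tag{13}$$

*Proof.* On $M\times M$, the function $\rho(q,p)=\frac12d(q,p)^2$ satisfies $\Delta\rho\le2(n+\kappa)$ weakly. Let $u$ be given by Lemma 2. By (7), $\iint|\nabla^2u|\,d\mu\,d\mu\le C$.

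For fixed $q$, let $L_q(p)\in M_q$ be minus the gradient of $u(\cdot,p)$ at $q$. This is a continuous map from $M$ into a single Euclidean space. For almost every $q$ it belongs to $W^{1,2}$, with $|dL_q|\le|\nabla^2u|(q,\cdot)$.

Most pairs $(q,p)$ satisfy $q\in Q_0$, $p\in U(q)$ and
$$L_q(p)=\overrightarrow{qp},\qquad\mathcal M|dL_q|(p)\le C,\qquad\overrightarrow{qp}\in CE_q.$$
The first property comes from Lemma 2. The second comes from (3), applied for each $q$. The third comes from (9) with $\Pi=\{p\}$, applied for each $p$. Let $S_q$ be the set of $p$ for which all these conditions hold. The Lipschitz bound on $S_q$ is then (5).

By (3) again, most pairs $(q,x)$ satisfy $x\in S_q$ and $\mathcal M1_{M\setminus S_q}(x)\le\frac12$. For such a pair, $S_q$ contains at least half the volume of every ball $B(x,r)$. The inverse exponential map sends this part of the ball into
$$CE_q\cap\{v:|v-\overrightarrow{qx}|\le Cr\}.$$
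This set lies in a box with sides $C\min(r,\sigma_i(q))$. Now (13) follows from $J_q\le e^\kappa$. □

## 3 Recovering the size of a manifold from covariance

### 3.1 A lower bound on the Ricci curvature

**Theorem 1.** *Let $M$ be a closed connected $n$-manifold of diameter one with $\operatorname{Ric}\ge-\kappa$. There are numbers $a_1\ge\dots\ge a_n>0$ with the following property. For every $\delta\in(0,\frac14]$ there are a constant $C=C(n,\kappa,\delta)$, a set $Q$ with $\mu(Q)\ge1-\delta$, and for each $q\in Q$ a set $S_q\subset U(q)$ with $\mu(S_q)\ge1-\delta$, such that for all $q\in Q$:*

*(i) $C^{-1}a_i^2\le\lambda_i(G\Sigma_{S_q}(q))\le Ca_i^2$ for $i=1,\dots,n$;*

*(ii) $G\Sigma_{S_q}(q)\le C\,G\Sigma_S(q)$ for every Borel set $S$ with $\mu(S)\ge\frac12$;*

*(iii) for all $r>0$,*
$$C^{-1}\prod_i\min(r,a_i)\le\mathcal V(B(q,r))\le C\prod_i\min(r,a_i);$$

*(iv) the map $p\mapsto\overrightarrow{qp}$ is $C$-Lipschitz on $S_q$.*

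*In particular, $a_1\cdots a_n$ and $\sqrt{\det G\Sigma_{S_q}(q)}$ are comparable to $V$.*

*Proof.* For most pairs $(q,x)$, both points lie in $Q_0$ and satisfy Proposition 2, and (13) holds for both $(q,x)$ and $(x,q)$. By Fubini's theorem there is a point $x=o$ for which this is true for most $q$. For these $q$ and all $r$,
$$c\beta_o(r)\le\mathcal V(B(o,r))\le C\beta_q(r),\qquad c\beta_q(r)\le\mathcal V(B(q,r))\le C\beta_o(r).$$
Put $a_i=\sigma_i(o)$. These inequalities give (iii) and $\beta_q\asymp\beta_o$. Since
$$\sup_{r>0}r^{-k}\beta_q(r)=\sigma_{k+1}(q)\cdots\sigma_n(q),\qquad 0\le k<n, \tag{14}$$
they also give
$$\sigma_i(q)\asymp a_i\quad\text{for most }q. \tag{15}$$

Take $S_q$ from Proposition 3, which gives (iv). By Markov's inequality, $\mu(S_q)\ge1-\delta$ outside a set of measure $C_0\eta/\delta$. Choosing $\eta=\delta^2/C_0$ with a large enough constant, we obtain a set $Q$ with $\mu(Q)\geq 1-\delta$ on which all the above holds.

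Let $q\in Q$ and $w\ne0$. Since $S_q$ is mapped into $CE_q$,
$$\langle w,G\Sigma_{S_q}(q)w\rangle\le C|A_qw|^2. \tag{16}$$
For the reverse inequality, consider the set of $v\in CE_q$ with $|\langle v,w\rangle|\le t|A_qw|$. It is the image under $A_q^*$ of a slab of width $2t$ in a ball of radius $C$. By (8) it has Lebesgue measure at most $CtV$. Therefore
$$\mu\{p\in S_q:|\langle\overrightarrow{qp},w\rangle|\le t|A_qw|\}\le Ct. \tag{17}$$
If $\mu(S)\ge\frac12$, then $\mu(S\cap S_q)\ge\frac14$. Choosing $t$ with $Ct=\frac18$ yields
$$\langle w,G\Sigma_S(q)w\rangle\ge c|A_qw|^2. \tag{18}$$
Statements (i) and (ii) follow from (15), (16) and (18).

It remains to make the $a_i$ independent of $\delta$. The sets $Q$ obtained for $\delta$ and for $\frac14$ intersect. By (iii) and (14), the corresponding numbers $a_i$ are comparable. So those obtained for $\frac14$ serve for every $\delta$. □

We also have $a_1\asymp1$. Indeed, $a_1\le\sqrt n$. In the other direction, the complement of $B(q,\frac14)$ contains a ball of radius $\frac14$, which has measure at least $1/C_0$. For small $\delta$ this ball meets $S_q$, and so $\sigma_1(q)\ge c$.

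The trimming does not require any knowledge of the construction. Suppose $\mu(S)\ge1-\delta$ and $\det G\Sigma_S(q)\le\det G\Sigma_{S_q}(q)$. By (ii), the two operators are comparable. Thus Rousseeuw's rule of choosing a subset of minimum covariance determinant [17] recovers the $a_i$ up to constants.

The closest earlier results we know concern limits of manifolds.

- Cheeger and Colding [6] proved that the limit measure is rectifiable.
- Colding and Naber [7] proved that its dimension is constant. Bruè and Semola [3] extended this to RCD spaces.
- The rescaling theorem of Kapovitch and Wilking [11] finds, along a subsequence collapsing to $\mathbb R^k$, a common rescaling at which most points see the same product $\mathbb R^k\times K$.

Our use of maximal functions of Hessians follows [3] and [11]. Theorem 1 is a uniform statement on a single manifold. It covers all radii at once, and it reads all $n$ scales from one operator at one typical point. Its proof uses no flows and no splitting theorem. As an illustration, it gives the constancy of the dimension for compact limits and identifies that dimension in terms of principal variances.

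**Corollary 1.** *Let $M_j$ satisfy the assumptions of Theorem 1 with fixed $n,\kappa$, and let $(M_j,\mu_j)$ converge to $(X,\nu)$ in the measured Gromov–Hausdorff sense. There is an integer $k$ such that, for $\nu$-almost every $x$, the ratio $\nu(B(x,r))/r^k$ is bounded away from $0$ and $\infty$ for $0<r\le1$. The numbers $a_i(M_j)$ stay bounded away from zero for $i\le k$ and tend to zero for $i>k$.*

*Proof.* Pass to a subsequence along which $a_i(M_j)\to\alpha_i$, and let $k$ be the number of nonzero limits. By (iii), $\mu_j(B(q,r))\asymp\prod_i\min(r/a_i(M_j),1)$ on a set of measure at least $1-\delta$.

A Hausdorff sublimit of the closures of these sets has $\nu$-measure at least $1-\delta$. On it, $\nu(B(x,r))\asymp\prod_{i\le k}\min(r/\alpha_i,1)$. Now let $\delta\to0$. The integer $k$ is determined by $\nu$, so it does not depend on the subsequence. □

### 3.2 A lower bound on the sectional curvature

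Theorem 1 does not control the discarded points, and a small amount of mass could dominate a small principal variance. We now show that this cannot happen under a sectional curvature bound.

In this subsection we assume also that $\sec\ge-\kappa$. We keep the notation of the proof of Theorem 1 and put $a_{n+1}=0$.

Call $g$ *$C$-concave* if $g(\gamma(t))-Ct^2$ is concave along every unit speed geodesic, minimizing or not. By Hessian comparison, each $\rho_p$ is $C_0$-concave. If $v$ is a minimizing vector from $q$ to $p$, the first variation formula then gives
$$\rho_p(\exp_qw)\le\rho_p(q)-\langle v,w\rangle+C_0|w|^2\qquad\text{for all }w\in M_q. \tag{19}$$
Let $\pi_k$ be the orthogonal projection of $M_q$ onto the span of the $k$ longest axes of $E_q$.

**Lemma 4.** *There is $C_1=C_1(n,\kappa,\eta)\ge1$ such that for most $q$:*

*(a) if $\exp_qw=\exp_qw'$, then $|A_qw-A_qw'|\le C_1(|w|^2+|w'|^2)$;*

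*(b) if $0<r\le a_k$ and $|w|,|w'|\le2r$, then*
$$|\pi_k(w-w')|\le C_1\big(d(\exp_qw,\exp_qw')+r^2/a_k\big).$$

*Proof.* Contraction towards $p_i$ by the factor $1/(1+\eta)$ is injective on $U(p_i)$. By Bishop's comparison its Jacobian is at least $1-C_0\eta$. Hence, for most $q$ and all $i$, the geodesic from $p_i$ to $q$ remains minimizing up to the point $p_i'=\exp_q(-\eta\,\overrightarrow{qp_i})$.

The functions
$$\phi_i^+=\rho_{p_i}-\rho_{p_i}(q),\qquad\phi_i^-=\eta^{-1}\big(\rho_{p_i'}-\rho_{p_i'}(q)\big)$$
are $C$-concave. By (19) they satisfy $\phi_i^\pm(\exp_qw)\le\pm(A_qw)_i+C|w|^2$. The triangle and Cauchy–Schwarz inequalities give
$$\rho_{p_i}+\eta^{-1}\rho_{p_i'}\ge\frac{d(p_i,p_i')^2}{2(1+\eta)},$$
with equality at $q$. So $\phi_i^++\phi_i^-\ge0$, and the upper bounds become two-sided:
$$|\phi_i^\pm(\exp_qw)\mp(A_qw)_i|\le C|w|^2\qquad\text{for all }w\in M_q. \tag{20}$$
This proves (a).

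For (b), let $e$ be a unit vector in the range of $\pi_k$. By (15), $a_ke=A_q^*s$ with $|s|\le C$. The function $g=\sum_i|s_i|\phi_i^{\operatorname{sgn}s_i}$ is $C$-concave, and (20) gives
$$|g(\exp_qw)-a_k\langle e,w\rangle|\le C|w|^2. \tag{21}$$
In particular, $|g|\le Ca_kr$ within distance $3r$ of $q$.

Let $x=\exp_qw'$ and $y=\exp_qw$ be distinct. Prolong a shortest geodesic from $y$ to $x$ by the length $r$, to a point $z$. By $C$-concavity,
$$\frac{g(y)-g(x)}{d(x,y)}\le\frac{g(x)-g(z)}{r}+Cr\le Ca_k.$$
Together with (21), this gives $\langle e,w-w'\rangle\le C(d(x,y)+r^2/a_k)$. If $x=y$, then (21) alone suffices. □

Next we show that, between two consecutive scales, no minimizing geodesic leaves $q$ in a nearly thin direction.

**Lemma 5.** *There is $\Lambda=\Lambda(n,\kappa,\eta)$ such that, for most $q$, every $k$ and every minimizing $w\in M_q$,*
$$\Lambda a_{k+1}\le|w|\le a_k/\Lambda\quad\Longrightarrow\quad|A_qw|\ge c\,a_k|w|.$$

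*Proof.* In this proof $c$ and $C$ do not depend on $\Lambda$, and we take $\Lambda\ge8C_1$. By (15) it suffices to show that $|\pi_kw|\ge|w|/8$. This is trivial for $k=n$. Let $k<n$, put $r=\Lambda a_{k+1}$, and suppose $r\le a_k/\Lambda$.

Consider a point $q$ that satisfies Lemma 4, (15) and Theorem 1(iii), and at which the inequality fails for some $w$. After shortening $w$ we have $|w|=r$ and $|\pi_kw|<r/8$.

Let $y\in U(q)$ lie within $r/(8C_1)$ of $\exp_qw$, and put $w'=\overrightarrow{qy}$. Then $7r/8\le|w'|<2r$, while Lemma 4(b) gives $|\pi_kw'|\le3r/8$. Hence
$$|w'-\pi_kw'|\ge r/2=\Lambda a_{k+1}/2.$$
By (15), $w'\notin c\Lambda E_q$. By doubling, the set
$$Y_q=\{y\in B(q,2r)\cap U(q):\overrightarrow{qy}\notin c\Lambda E_q\}$$
therefore satisfies
$$\mathcal V(Y_q)\ge c\,\mathcal V(B(q,2r)). \tag{22}$$

Let $Z$ be the set of points of $Q_0$ that satisfy (22) and Theorem 1(iii). Let $\Pi$ be a Poisson process on $M$ with intensity measure $\mathcal V/\beta_o(2r)$. For $q\in Z$, the probability that $\Pi$ has exactly one point in $B(q,2r)$, and that this point lies in $Y_q$, is
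$$\frac{\mathcal V(Y_q)}{\beta_o(2r)}\exp\Big(-\frac{\mathcal V(B(q,2r))}{\beta_o(2r)}\Big)\ge c.$$
On this event $\nabla\rho_\Pi(q)\notin c\Lambda E_q$. Taking expectations in (9) gives $c\,\mu(Z)\le C\Lambda^{-1/n}$. So $\mu(Z)\le\eta$ when $\Lambda$ is large. □

**Theorem 2.** *Under the assumptions of Theorem 1, suppose also that $\sec\ge-\kappa$. Then $Q$ and $C=C(n,\kappa,\delta)$ can be chosen so that, in addition, for all $q\in Q$:*

*(i) $C^{-1}a_i^2\le\lambda_i(G\Sigma(q))\le Ca_i^2$ for every $i$, and $C^{-1}V^2\le\det G\Sigma(q)\le CV^2$;*

*(ii) every minimizing $v\in M_q$ satisfies $\langle v,w\rangle^2\le C\langle w,G\Sigma(q)w\rangle$ for all $w\in M_q$;*

*(iii) every probability distribution $F$ satisfies $G\Sigma_F(q)\le C\,G\Sigma(q)$. If $F\le b\mu$, then also $G\Sigma(q)\le Cb^2\,G\Sigma_F(q)$.*

*Proof.* After decreasing $\eta$, we may assume that Lemmas 4 and 5 hold on $Q$. Since $a_1\asymp1$, we may enlarge $\Lambda$ so that $\Lambda a_1\ge1$. Fix $q\in Q$ and write $A=A_q$. We will show that every minimizing vector lies in $CE_q$.

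Let $w_0\ne0$ be minimizing. Define a sequence by doubling and then shortening: $w_{j+1}$ is a minimizing vector with
$$\exp_qw_{j+1}=\exp_q(2w_j).$$
Put $r_j=|w_j|$, so that $r_{j+1}\le\min(2r_j,1)$. The main step is the estimate
$$\sum_{j\ge0}2^{-j}r_j^2\le C\,(|Aw_0|+r_0^2). \tag{23}$$

By Lemma 4(a) there is $C_2=C_2(n,\kappa,\eta)$ with
$$|Aw_{j+1}|+r_{j+1}^2\le2|Aw_j|+C_2r_j^2.$$
Define $h_0=|Aw_0|+r_0^2$ and $h_{j+1}=2h_j+C_2r_j^2$. By induction, $|Aw_j|+r_j^2\le h_j$. We claim that for each $j$ there is a $k$ with
$$\frac{r_j^2}{h_j}\le C\min\Big(\frac{h_j}{a_k^2},\frac{a_k^2}{h_j}\Big). \tag{24}$$
There are two cases.

- Suppose $a_k/\Lambda\le r_j\le\Lambda a_k$ for some $k$. Then (24) follows from $r_j^2\le h_j$.
- Otherwise $\Lambda a_{k+1}\le r_j\le a_k/\Lambda$ for some $k$. Lemma 5 gives $r_j\le Ch_j/a_k$, which is the first bound. The second follows from $r_j\le a_k$.

Since $h_{j+1}\ge2h_j$, for each fixed $k$ the minimum in (24) has sum at most $4$ over $j$. Hence $\sum_jr_j^2/h_j\le C$. Consequently, for every $m$,
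$$h_0+\frac{C_2}2\sum_{j<m}2^{-j}r_j^2=2^{-m}h_m=h_0\prod_{j<m}\Big(1+\frac{C_2r_j^2}{2h_j}\Big)\le Ch_0.$$
This proves (23).

Now let $v$ be minimizing. Put $p=\exp_qv$, $g=\rho_p-\rho_p(q)$ and $x_j=\exp_qw_j$. Since $g$ is $C_0$-concave along $t\mapsto\exp_q(tw_j)$ and $g(q)=0$,
$$g(x_{j+1})\le2g(x_j)+C_0r_j^2.$$
Iterating gives $2^{-m}g(x_m)\le g(x_0)+C_0\sum_j2^{-j}r_j^2$. As $g$ is bounded, letting $m\to\infty$ and using (23) yields
$$g(\exp_qw_0)\ge-C(|Aw_0|+|w_0|^2).$$
Take $w_0=tw$, compare with (19), and let $t\downarrow0$. We obtain $\langle v,w\rangle\le C|Aw|$ for all $w$. This says that $v\in CE_q$.

It follows that $G\Sigma_F(q)\le CA^*A$ for every distribution $F$. On the other hand, $G\Sigma(q)\ge cA^*A$ by (18). Together with (8) and (15), this proves (i), (ii) and the first part of (iii).

Finally, (17) now holds with $U(q)$ in place of $S_q$. If $F\le b\mu$, we take $t=1/(2Cb)$ there and obtain $G\Sigma_F(q)\ge cb^{-2}A^*A$. □

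By (ii), every minimizing geodesic of length $\ell$ from $q$ starts at an angle at most $Ca_{k+1}/\ell$ to the span of the first $k$ principal axes. The whole tangent cut locus of $q$ lies in an ellipsoid of volume at most $CV$.

On a flat torus, $\Sigma$ is the inertia tensor of the Voronoi cell. In that case Theorem 2 comes down to the classical fact that a convex body is comparable to its inertia ellipsoid (see Milman and Pajor [14]). The next two examples show that the restrictions in the curved case are needed.

**Example 1.** Let $M$ be a thin ellipsoid of revolution in $\mathbb R^3$, of diameter one and width $\varepsilon$. Then $V$ has order $\varepsilon$. At a pole, $G\Sigma$ is scalar by symmetry and its trace has order one. So Theorem 2 cannot hold at every point. □

**Example 2.** There are closed hyperbolic surfaces of arbitrarily large genus $m$ with diameter $D=O(\log m)$ [2]. On them $\sqrt{\det G\Sigma}\le D^2$ everywhere, while $V=4\pi(m-1)$. The ratio of these two quantities is invariant under rescaling. So the constants must depend on $\kappa$. □

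### 3.3 Urysohn widths

The Urysohn width $W_k$ of $M$ is the infimum of the numbers $\varepsilon$ for which $M$ maps continuously to a $k$-dimensional polyhedron with fibres of diameter at most $\varepsilon$. Settling a conjecture of Gromov, Perelman [16] proved that every closed $n$-manifold with $\sec\ge0$ satisfies
$$C(n)^{-1}V\le W_0W_1\cdots W_{n-1}\le C(n)V. \tag{25}$$
The covariance field sees each factor separately.

**Corollary 2.** *Let $M$ be a closed connected $n$-manifold with $\sec\ge0$, of any diameter, and let $0<\delta\le\frac14$. There is $C=C(n,\delta)$ such that, on a set of $\mu$-measure at least $1-\delta$,*
$$C^{-1}W_{k-1}^2\le\lambda_k(G\Sigma(q))\le CW_{k-1}^2,\qquad k=1,\dots,n.$$

*Proof.* Both sides scale in the same way, so we may assume that the diameter is one. Fix a point $q$ that satisfies Lemma 4. Put $r=a_k/(C_1\sqrt n)$, and let $K$ be a centred $k$-cube of side $2r/\sqrt n$ in the range of $\pi_k$.

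Let $\psi$ be a continuous map from $M$ to a $(k-1)$-dimensional polyhedron. By Lebesgue's covering theorem, some fibre of $\psi\circ\exp_q$ contains points $w,w'$ on opposite faces of $K$. Lemma 4(b) gives
$$d(\exp_qw,\exp_qw')\ge\frac{2r}{C_1\sqrt n}-\frac{r^2}{a_k}=\frac{r}{C_1\sqrt n}\ge ca_k.$$
Thus $W_{k-1}\ge ca_k$ for every $k$.

By (25) and Theorem 1, $\prod_kW_{k-1}\le CV\le C\prod_ka_k$. Hence $W_{k-1}\asymp a_k$ for every $k$, and Theorem 2(i) applies. □

It was recently shown in [19] that (25) fails for manifolds of positive Ricci curvature. The ratio of the volume to the product of the widths can be arbitrarily small for $n\ge3$, and arbitrarily large for $n\ge4$. Theorem 1 shows that the product formula survives under a Ricci bound, for the manifold and for all balls about most points, when the widths are replaced by the square roots of the trimmed principal variances.

### 3.4 Summary

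Let a closed manifold have diameter one and sectional curvature bounded below. At most points, the covariance field of the uniform distribution has eigenvalues comparable to $n$ fixed numbers $a_i^2$. At these points it dominates the covariance field of every other distribution up to a constant, and it gives the order of magnitude of the volume of every ball centred there. In nonnegative sectional curvature, the $a_i$ are comparable to the Urysohn widths.

Under a lower Ricci bound we proved the eigenvalue and volume estimates for a trimmed covariance. We do not know whether the trimming is necessary in that case. We have also not tried to optimize the dependence of the constants on $n$ or $\delta$.
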